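\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}

\title{A short proof of posterior consistency for a concave distribution function under mixed case interval censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that each of $n$ subjects is inspected a random number of times, and that we learn only between which two inspections an event took place. Jongbloed, van der Meulen and Pang showed that if the event time has a bounded, continuous, nonincreasing density, then a prior on mixtures of uniform distributions with full weak support yields a consistent posterior. We give a short, self-contained proof of their theorem. Shifting the true density slightly gives a deterministic lower bound for the denominator in Bayes' formula, and the strong law of large numbers bounds the numerator. No tests, Kullback--Leibler estimates, entropy bounds or properties of the maximum likelihood estimator are needed. The proof also removes the continuity assumption and the moment condition on the number of inspections, and it gives an explicit exponential rate.
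\end{abstract}

\section{Introduction}

In many follow-up studies the time $X$ of an event cannot be recorded. A subject is examined at times $T_1<\dots<T_K$, and each examination reveals only whether the event has already happened. When both the number and the timing of the examinations vary between subjects, one speaks of \emph{mixed case interval censoring}.

If the distribution function of $X$ is known to be concave, it is a scale mixture of uniform distribution functions, and a Bayesian analysis can start from a prior on the mixing distribution. A basic question is whether the posterior then concentrates near the truth as the sample grows. \citet[Theorem 3.1]{JMP} proved that it does. The purpose of this paper is to give a simpler proof.

\subsection{Related literature}

Consistency of the unconstrained maximum likelihood estimator in the mixed case model is due to \citet{SY}, and \citet{VW} reproved it using Glivenko--Cantelli preservation theorems. \citet{DFJ} treat the estimator under concavity, with a moment condition of order $r>1/2$ on the number of inspections.

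On the Bayesian side, \citet{JMP} verify the two conditions of \citet{Schwartz}. For the Kullback--Leibler condition they adapt a step function approximation of \citet{WG}, find an integrable bound for the resulting logarithmic terms, and then show that each step density is dominated, up to a factor close to one, throughout a weakly open set of mixing distributions. For the testing condition they make the argument of \citet{DFJ} uniform over the alternative, using symmetrisation and an entropy bound, and then pass from consistent to exponentially consistent tests.

It is well known that tests can sometimes be replaced by uniform control of the likelihood. This goes back to the compactness argument of \citet{Wald}; for posterior distributions see \citet{Berk} and \citet{WH}. The closest result to our approach is Theorem 3.9 of \citet{CR}, which applies $\log z\le 2\sqrt z-2$ to the likelihood ratio, as we do. That theorem takes the Kullback--Leibler condition and a uniform strong law as hypotheses, and it concerns a fixed set of alternatives. In the present problem the set of alternatives depends on the data.

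\subsection{Contribution}

We prove the theorem of \citet{JMP} directly, using three observations.

First, shift the true density $f_0$ to the right by one step of a fine grid. This shows that finitely many strict inequalities, which can be satisfied simultaneously, force a nonincreasing density to exceed $qf_0$ on the whole inspection window, for any given $q<1$. So the domination that \citet{JMP} establish for step densities holds for $f_0$ itself on that window, and no logarithmic terms have to be estimated.

Second, concavity gives $F(t)-F(s)\le (t-s)/t$. This one inequality supplies both the compactness and the integrable envelope required by Wald's argument, whatever the distribution of $K$.

Third, the data-dependent loss is itself a sample average. It can therefore be added to the log likelihood before the law of large numbers is applied, and it needs no separate treatment.

Beyond basic integration theory, we use only the ordinary strong law of large numbers, the portmanteau theorem and the Arzel\`a--Ascoli theorem.

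\subsection{Outline}

Section \ref{sec:model} fixes the model and the notation. In Section \ref{sec:cons} we state the consistency theorem and its $L_1$ version, and reduce them to one lemma on the denominator and one on the numerator of the posterior. The appendix proves these lemmas and the classical uniform law that we use.

\section{Model, likelihood and prior}\label{sec:model}

\subsection{Model and likelihood}

The event time $X$ has a concave distribution function $F_0$ with density $f_0$ on $(0,\infty)$. We take the nonincreasing, right-continuous version of $f_0$ and put $f_0(0)=f_0(0+)$. Independently of $X$, a number $K\in\{1,2,\dots\}$ and a vector $T$ of inspection times
\[
0<T_1<\dots<T_K\le L
\]
are drawn, where $L<\infty$ is a constant. The law of $(K,T)$ is otherwise arbitrary. With $T_0=0$, the inspection times divide $(0,\infty)$ into the cells
\[
I_j=(T_{j-1},T_j]\quad(1\le j\le K),\qquad I_{K+1}=(T_K,\infty).
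\]
We observe $(K,T,J)$, where $J$ is the cell containing $X$. For a distribution function $F$, write
\begin{equation}\label{eq:mass}
F(I_j)=F(T_j)-F(T_{j-1})\quad(1\le j\le K),\qquad F(I_{K+1})=1-F(T_K).
\end{equation}
Given $(K,T)$, we have $J=I_j$ with probability $F_0(I_j)$. In particular $F_0(J)>0$ almost surely, and we discard the null set on which this fails. The likelihood ratio and the loss for one subject are
\begin{equation}\label{eq:Zl}
Z(F)=\frac{F(J)}{F_0(J)},\qquad \ell(F)=\sum_{j=1}^{K+1}|F(I_j)-F_0(I_j)|\le 2 .
\end{equation}

The data $\cD_n$ are the first $n$ of a sequence of independent copies of $(K,T,J)$, whose law and expectation we denote by $\PP_0$ and $\EE_0$. Let $Z_i$ and $\ell_i$ be the quantities \eqref{eq:Zl} for the $i$-th subject. The likelihood ratio of the sample is $R_n(F)=\prod_{i=1}^nZ_i(F)$.

\subsection{Prior specification}

Let $\cM$ be the set of probability measures on $(0,\infty)$, with the weak topology. Each $G\in\cM$ determines a concave distribution function and its nonincreasing density,
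\begin{equation}\label{eq:mix}
F_G(x)=\int\min(x/\theta,1)\,dG(\theta),\qquad f_G(x)=\int\theta^{-1}\mathbf 1\{\theta>x\}\,dG(\theta).
\end{equation}
Conversely, every nonincreasing right-continuous probability density $f$ on $(0,\infty)$ equals $f_G$ for some $G\in\cM$ \citep{Will}. Indeed, let $\nu$ be the measure with $\nu((x,\infty))=f(x)$ and put $dG(\theta)=\theta\,d\nu(\theta)$. Its total mass is $\int f=1$ by Tonelli's theorem.

A prior $\Pi^*$ on $\cM$ induces a prior $\Pi$ on $\cF=\{F_G:G\in\cM\}$, and the posterior is
\begin{equation}\label{eq:bayes}
\Pi(U\mid\cD_n)=\frac{\int_UR_n(F)\,d\Pi(F)}{\int R_n(F)\,d\Pi(F)} .
\end{equation}
We say that $\Pi^*$ has \emph{full weak support} if it gives positive mass to every nonempty open subset of $\cM$.

\section{Posterior consistency}\label{sec:cons}

As in \citet{JMP}, we measure the distance to $F_0$ by comparing the masses of the cells that occur in the sample:
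\[
d_n(F,F_0)=\frac1n\sum_{i=1}^n\ell_i(F).
\]

\begin{thm}\label{thm:main}
Assume that $f_0(0)\le M<\infty$ and that $\Pi^*$ has full weak support. Then $\PP_0$-almost surely, for every $\epsilon>0$,
\[
\limsup_{n\to\infty}\frac1n\log\Pi\bigl(F\in\cF:d_n(F,F_0)>\epsilon\mid\cD_n\bigr)\le-\frac{\epsilon^2}{4}.
\]
In particular, $\Pi(F\in\cF:d_n(F,F_0)>\epsilon\mid\cD_n)\to0$ almost surely.
\end{thm}

The last assertion is Theorem 3.1 of \citet{JMP}, where it is assumed in addition that $f_0$ is continuous, that $\EE K^r<\infty$ for some $r>1/2$, and that $T$ has a density given $K$.

Their Theorem 3.2 concerns a loss that does not depend on the data, and it extends in the same way. Define the probability measure $\mu$ on $(0,L]$ by $\mu(B)=\EE_0[K^{-1}\sum_{j=1}^K\mathbf 1_B(T_j)]$.

\begin{thm}\label{thm:L1}
Under the assumptions of Theorem \ref{thm:main}, for every $\epsilon>0$,
\[
\Pi\Bigl(F\in\cF:\int|F-F_0|\,d\mu>\epsilon\Bigm|\cD_n\Bigr)\to0
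\]
$\PP_0$-almost surely and in mean.
\end{thm}

\subsection{Proofs}

We bound the denominator and the numerator of \eqref{eq:bayes} separately. The following two lemmas hold under the assumptions of Theorem \ref{thm:main} and are proved in the appendix.

\begin{lem}\label{lem:den}
For every $q\in(0,1)$ there is a constant $b_q>0$, not depending on the data, such that $\int R_n(F)\,d\Pi(F)\ge b_q\,q^n$ for all $n$.
\end{lem}

\begin{lem}\label{lem:num}
Let
\[
S_n=\sup_{F\in\cF}\Bigl\{\frac1n\log R_n(F)+\frac14\,d_n(F,F_0)^2\Bigr\}.
\]
Then $\limsup_{n\to\infty}S_n\le0$, $\PP_0$-almost surely.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $d_n(F,F_0)>\epsilon$, then $R_n(F)\le e^{n(S_n-\epsilon^2/4)}$. By \eqref{eq:bayes} and Lemma \ref{lem:den},
\[
\frac1n\log\Pi\bigl(F:d_n(F,F_0)>\epsilon\mid\cD_n\bigr)\le S_n-\frac{\epsilon^2}4-\log q-\frac{\log b_q}{n}.
\]
Let $n\to\infty$, using Lemma \ref{lem:num}, and then let $q\uparrow1$.
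\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:L1}]
Summing over the first $j$ cells gives $|F(T_j)-F_0(T_j)|\le\ell(F)$, so $\int|F-F_0|\,d\mu\le\EE_0\ell(F)$. We note in \eqref{eq:dn} below that, almost surely, $d_n(F,F_0)\to\EE_0\ell(F)$ uniformly in $F\in\cF$. Hence, almost surely, for all large $n$ the set in the theorem is contained in $\{F:d_n(F,F_0)>\epsilon/2\}$. Theorem \ref{thm:main} gives almost sure convergence, and bounded convergence gives convergence in mean.
\end{proof}

\section{Appendix: proofs of the lemmas}

\subsection{Proof of Lemma \ref{lem:den}}

\begin{proof}
Choose an integer $m$ so large that, with $h=L/m$, the number $c=1-q(1+hf_0(0))$ is positive. Let $V$ be the set of $G\in\cM$ such that
\begin{equation}\label{eq:V}
f_G(kh)>qf_0((k-1)h)\quad(k=1,\dots,m),\qquad 1-F_G(L)>q(1-F_0(L)).
\end{equation}

The set $V$ is open. Indeed, for $x>0$ both integrands in \eqref{eq:mix} are bounded in $\theta$, the first is continuous, and the second is lower semicontinuous. By the portmanteau theorem, $G\mapsto F_G(L)$ is continuous and $G\mapsto f_G(kh)$ is lower semicontinuous.

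To see that $V$ is nonempty, consider
\[
f(x)=qf_0\bigl(\max(x-h,0)\bigr)+ce^{-x},\qquad x>0.
\]
This function is nonincreasing and right-continuous, and its integral is $q(hf_0(0)+1)+c=1$. Thus $f=f_G$ for some $G\in\cM$. The first $m$ inequalities in \eqref{eq:V} hold for this $G$ by construction, and the last holds because $f>qf_0$ everywhere. It follows that $b_q:=\Pi^*(V)>0$.

Now let $G$ be any element of $V$. For $(k-1)h<x\le kh$ with $1\le k\le m$, monotonicity gives
\[
f_G(x)\ge f_G(kh)>qf_0((k-1)h)\ge qf_0(x).
\]
So $f_G\ge qf_0$ on $(0,L]$. Every cell is either a subinterval of $(0,L]$ or of the form $(T_K,L]\cup(L,\infty)$. Together with the last inequality in \eqref{eq:V}, this shows that $F_G(I_j)\ge qF_0(I_j)$ for every cell, whatever the inspection times. Hence $R_n(F_G)\ge q^n$, and integrating over $V$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lem:num}}

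We first embed the model in a compact space. Let $\cC$ be the set of nondecreasing concave functions $F:[0,L]\to[0,1]$ with $F(0)=0$; a jump at zero is allowed. It contains the restriction of every $F\in\cF$. For $F\in\cC$ the numbers \eqref{eq:mass} are nonnegative and sum to one, and we define $Z(F)$ and $\ell(F)$ by \eqref{eq:Zl}. Concavity gives $F(s)\ge(s/t)F(t)$, and therefore
\begin{equation}\label{eq:conc}
F(t)-F(s)\le\frac{t-s}{t},\qquad 0\le s<t\le L.
\end{equation}
Consequently
\[
0\le tF(t)-sF(s)=(t-s)F(t)+s\bigl(F(t)-F(s)\bigr)\le2(t-s),
\]
so the functions $t\mapsto tF(t)$ are uniformly bounded and $2$-Lipschitz. As $\cC$ is closed under pointwise limits, the Arzel\`a--Ascoli theorem shows that it is compact for the metric
\[
\rho(F,F')=\sup_{0<t\le L}t\,|F(t)-F'(t)|.
\]
For each observation, $Z(F)$ and $\ell(F)$ are continuous functions of $F(T_1),\dots,F(T_K)$, so they are continuous on $\cC$. Since $0\le\ell\le2$, the uniform law in Lemma \ref{lem:ulln} below gives
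\begin{equation}\label{eq:dn}
\sup_{F\in\cF}|d_n(F,F_0)-\EE_0\ell(F)|\to0\qquad\PP_0\text{-almost surely},
\end{equation}
which is needed only for Theorem \ref{thm:L1}.

\begin{proof}[Proof of Lemma \ref{lem:num}]
Define a random continuous function on $\cC$ by
\[
\psi(F)=2\sqrt{Z(F)}-2+\tfrac14\ell(F)^2,
\]
and let $\psi_i$ be its version for the $i$-th subject. From $\log z\le2\sqrt z-2$ and $d_n(F,F_0)^2\le n^{-1}\sum_i\ell_i(F)^2$ we get
\[
S_n\le\sup_{F\in\cC}\frac1n\sum_{i=1}^n\psi_i(F).
\]
By Lemma \ref{lem:ulln}, it suffices to check that $\EE_0\sup_{F\in\cC}|\psi(F)|<\infty$ and that $\EE_0\psi(F)\le0$ for each $F\in\cC$.

For the first claim, note that $|\psi|\le2\sqrt Z+2$. For $j\le K$ we have $F_0(I_j)\le M(T_j-T_{j-1})$, and $F(I_j)\le(T_j-T_{j-1})/T_j$ by \eqref{eq:conc}. Bounding the contribution of the last cell by one, we obtain
\begin{align*}
\EE_0\Bigl[\sup_{F\in\cC}\sqrt{Z(F)}\Bigm|K,T\Bigr]
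&=\sum_{j=1}^{K+1}\sup_{F\in\cC}\sqrt{F(I_j)F_0(I_j)}
\le1+\sqrt M\sum_{j=1}^K\frac{T_j-T_{j-1}}{\sqrt{T_j}}\\
&\le1+\sqrt M\int_0^L\frac{dx}{\sqrt x}=1+2\sqrt{ML}.
\end{align*}

For the second claim, put
\[
A=\EE_0\bigl[\sqrt{Z(F)}\bigm|K,T\bigr]=\sum_{j=1}^{K+1}\sqrt{F(I_j)F_0(I_j)}\le1.
\]
Writing $|u-v|=|\sqrt u-\sqrt v|(\sqrt u+\sqrt v)$ in the definition of $\ell(F)$ and applying the Cauchy--Schwarz inequality gives the familiar bound
\[
\ell(F)^2\le(2-2A)(2+2A)\le8(1-A).
\]
Hence $\EE_0[\psi(F)\mid K,T]\le2A-2+2(1-A)=0$.
\end{proof}

\subsection{A uniform law of large numbers}

The following result is classical \citep{Mourier,Jennrich}. We include its usual proof.

\begin{lem}\label{lem:ulln}
Let $\xi,\xi_1,\xi_2,\dots$ be independent and identically distributed random continuous real functions on a compact metric space $(\cC,\rho)$, with $\EE\sup_{F\in\cC}|\xi(F)|<\infty$. Then, almost surely,
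\[
\sup_{F\in\cC}\Bigl|\frac1n\sum_{i=1}^n\xi_i(F)-\EE\xi(F)\Bigr|\to0 .
\]
\end{lem}

\begin{proof}
For $\eta>0$ let $\omega(\eta)=\sup\{|\xi(F)-\xi(F')|:\rho(F,F')<\eta\}$, and define $\omega_i(\eta)$ from $\xi_i$ in the same way. These suprema are measurable, since they can be restricted to a countable dense set. By uniform continuity and dominated convergence, $\EE\omega(\eta)\to0$ as $\eta\downarrow0$. Cover $\cC$ by finitely many open balls of radius $\eta$, and let $N$ be the set of their centres. The supremum in the lemma is at most
\[
\max_{F\in N}\Bigl|\frac1n\sum_{i=1}^n\xi_i(F)-\EE\xi(F)\Bigr|+\frac1n\sum_{i=1}^n\omega_i(\eta)+\EE\omega(\eta).
\]
By the strong law of large numbers this tends to $2\EE\omega(\eta)$ almost surely. Let $\eta\downarrow0$ along a sequence.
\end{proof}

\end{document}
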